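\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bfseries Memory-Driven Rank Reversal: The Limits of Order Preservation in the Fractional-Order Hegselmann-Krause Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opinions never cross in the classical Hegselmann-Krause model. Jiang, Su, Ren and Yu stated the same property for their fractional-order version, in which agents remember their own past opinions. This paper shows that the property fails for every order $\alpha\in(0,1)$ and determines how much of it can be kept. Order is preserved when the initial spread is at most the confidence bound $\epsilon$, and no larger threshold works. In general, the initial order of a set of agents does not restrict their final order. For every $\alpha$ and $m$ there is $c>0$ such that, for all small $\epsilon$, any $m$ opinions in $[0,c]$ that are at least $2\epsilon$ apart can be put permanently into any prescribed ranking, with gaps of at least $c$, by adding ordinary agents in $[0,1]$ at time zero. Moreover, for small $\epsilon$, the largest inversion that can develop in $t$ steps, over all population sizes, has exact order $\min\{1,(\epsilon t)^\alpha\}$. The last two constructions use very large populations.
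\end{abstract}

\textbf{Keywords}: Memory, Fractional-Order, Hegselmann-Krause Model, Order Preservation, Rank Reversal

\section{Introduction}

Bounded confidence models describe populations in which people listen only to views close to their own \cite{Bernardo2024}. In the Hegselmann-Krause (HK) model \cite{HK2002}, each agent repeatedly moves to the mean of the opinions within distance $\epsilon$. On the line this rule preserves the order of the opinions \cite{Krause2000}, and much of the theory rests on that fact. Hendrickx \cite{Hendrickx2008} showed that, under a mild regularity assumption, a distance-dependent weighting of the neighbors preserves order exactly when it is log-concave. His result concerns rules without memory.

Memory has been added to consensus dynamics through fractional operators \cite{Mozyrska2016} and through fading kernels \cite{Pignotti2026}. Jiang, Su, Ren and Yu \cite{Jiang2025} proposed a fractional-order HK model whose weights sum to one at every step. Each agent replaces its own entry in the HK mean by a Gr\"unwald-Letnikov average of its history. They state three theorems: order preservation, asymptotic convergence, and consensus when the initial spread is at most $\epsilon$. We know of no later work on the order of opinions in this model.

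The first of these theorems is false, as three agents already show (Example \ref{ex:three}). The inversion in that example is small, however, and takes place inside one cluster. One might therefore hope that order is restored in the limit, or that it holds up to an error $O(\epsilon)$, or that it holds for agents who start many confidence radii apart. This paper rules out all three statements and finds what is true instead. For every $\alpha\in(0,1)$ we prove the following.
\begin{itemize}
\item Order is preserved if the initial spread is at most $\epsilon$. With any larger allowance, every permutation of $m$ agents can occur at time $2$ in a suitable population (Theorem \ref{thm:threshold}).
\item There is $c=c(\alpha,m)>0$ such that, for small $\epsilon$, any $m$ opinions in $[0,c]$ with gaps of at least $2\epsilon$ can be given any permanent ranking by adding agents at time $0$. The final gaps are at least $c$, however small $\epsilon$ is, and the outcome survives small perturbations (Theorem \ref{thm:ranking}).
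\item For opinions in $[0,1]$, an inversion created in $t$ steps has size $O((\epsilon t)^\alpha)$, whatever the number of agents. This order is attained for small $\epsilon$ and all $t\le1/\epsilon$ (Theorem \ref{thm:size}). In particular, an agent can leap over a cluster and land at a distance of order $\epsilon^\alpha\gg\epsilon$ in one step.
\end{itemize}

The mechanism comes from two features of the model. Its memory kernel has infinite mean, so an agent that has been carried at full speed for $K$ steps is pulled back by a term of order $\epsilon K^{1-\alpha}$. Also, this term is divided by the number of neighbors. It is negligible while the agent travels with a crowd, and it acts as soon as the crowd leaves. An isolated group of $\nu$ agents then recoils at a speed of order $\epsilon K^{1-\alpha}/\nu$. Groups can thus be sorted by their sizes, regardless of their initial order.

Some of our tools have precedents. Heavy clusters at finely tuned distances are used in the lower bounds for the classical freezing time \cite{Wedin2015,Ye2026}. Agents with prescribed trajectories come from the theory of opinion control \cite{Kurz2015}. Here they appear only in intermediate steps, and all agents in the final configurations obey the model. The monotone ratio argument in Lemma \ref{lem:monotone} goes back to Kaluza \cite{Kaluza1928} and is close to \cite[Proposition 1.2]{BCM2025}.

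Section 2 recalls the model. Section 3 proves the three theorems, Section 4 gives two numerical examples, and Section 5 concludes.

\section{Model}

\subsection{Hegselmann-Krause model}

Let $\mathcal V=\{1,\dots,n\}$, let $\epsilon\in(0,1]$, and let $x_i(k)\in[0,1]$ be the opinion of agent $i$ at time $k$. Agent $i$ \emph{sees} the agents in its neighbor set
\[
I_i(k)=\{j\in\mathcal V:|x_i(k)-x_j(k)|\le\epsilon\}.
\]
In the classical model, $x_i(k+1)$ is the mean of their opinions. We write $d(k)=\max_ix_i(k)-\min_ix_i(k)$ for the spread.

\subsection{Fractional-order weights}

For $\alpha\in(0,1)$ put
\[
w_j=(-1)^{j+1}\binom{\alpha}{j}\quad(j\ge1),\qquad T_k=\sum_{j>k}w_j,\qquad U_t=\sum_{r=0}^{t-1}T_r .
\]
The following facts are standard consequences of the binomial series (see \cite{Podlubny1998}).

\begin{prop}\label{prop:weights}
The weights satisfy $w_1=\alpha$, $\sum_jw_j=1$,
\[
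\frac{w_{j+1}}{w_j}=\frac{j-\alpha}{j+1},\qquad w_j\sim\frac{\alpha j^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad T_k=\prod_{j=1}^k\Big(1-\frac\alpha j\Big)\le(k+1)^{-\alpha},
\]
and hence $U_t\le t^{1-\alpha}/(1-\alpha)$. Moreover, $1-\sum_jw_jz^j=(1-z)^\alpha$ and $\sum_kT_kz^k=(1-z)^{\alpha-1}$.
\end{prop}

In particular, the ratios $w_{j+1}/w_j$ increase with $j$ and lie in $[\frac{2-\alpha}3,1)$ for $j\ge2$.

\begin{defn}
The \emph{drag} of a sequence $y$ at time $k$ is
\[
Dy(k)=\sum_{s=0}^{k-1}w_{k+1-s}\big(y(k)-y(s)\big).
\]
\end{defn}

This is a discrete analogue of the censored fractional derivative of \cite{Du2021}. In terms of the increments $v(t)=y(t+1)-y(t)$,
\begin{equation}\label{eq:H}
Dy(k)=\sum_{t=0}^{k-1}H(k,t)v(t),\qquad H(k,t)=\sum_{s=0}^tw_{k+1-s}=T_{k-t}-T_{k+1}.
\end{equation}
Motion at unit speed has drag
\begin{equation}\label{eq:F}
F(k)=\sum_{t=0}^{k-1}H(k,t)=\sum_{j=1}^kjw_{j+1}\sim\frac{\alpha k^{1-\alpha}}{\Gamma(2-\alpha)} .
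\end{equation}
For $0\le\lambda\le1$ we have the averaging property
\begin{equation}\label{eq:avg}
y(k)-\lambda Dy(k)=\sum_{s=0}^k\gamma_sy(s),\qquad 0\le\gamma_0\le\dots\le\gamma_k,\qquad\sum_{s=0}^k\gamma_s=1,
\end{equation}
because $\gamma_s=\lambda w_{k+1-s}$ for $s<k$ and $\gamma_k\ge\alpha$.

\subsection{Bounded confidence model with memory}

The model of \cite[(2.8)]{Jiang2025} is
\[
x_i(k+1)=\frac1{|I_i(k)|}\Big[\sum_{j\in I_i(k)\setminus\{i\}}x_j(k)+\sum_{s=0}^{k-1}w_{k+1-s}x_i(s)+\Big(1-\sum_{s=0}^{k-1}w_{k+1-s}\Big)x_i(k)\Big],
\]
or equivalently
\begin{equation}\label{model}
x_i(k+1)=\frac1{|I_i(k)|}\sum_{j\in I_i(k)}x_j(k)-\frac{Dx_i(k)}{|I_i(k)|}.
\end{equation}
We use three elementary properties.
\begin{enumerate}
\item Every new opinion is a convex combination of earlier ones, so opinions stay in the convex hull of the initial opinions.
\item The rule commutes with translations and with a common scaling of the opinions and $\epsilon$. We may therefore build examples on $\mathbb R$ with $\epsilon=1$ and rescale afterwards.
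\item Agents with equal initial opinions agree forever. We call such a set of agents a \emph{group}, and its size its \emph{mass}.
\end{enumerate}

\section{Ordering properties of the model}

\subsection{Order-Preserving Threshold}

We first find the largest initial spread that guarantees order preservation. For a permutation $\pi$ of $\{1,\dots,m\}$, we regard $\pi(i)$ as the rank prescribed for agent $i$.

\begin{thm}[Order-Preserving Threshold]\label{thm:threshold}
Consider the system \eqref{model} with $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] If $d(0)\le\epsilon$ and $x_i(0)\le x_j(0)$, then $x_i(k)\le x_j(k)$ for all $k\ge0$.
\item[(ii)] Let $\epsilon<1$, $\eta>0$ and $m\ge2$, and let $\pi$ be a permutation of $\{1,\dots,m\}$. There are $n$ and $x(0)\in[0,1]^n$, with $d(0)\le\epsilon+\eta$ and $x_1(0)<\dots<x_m(0)$, such that $x_i(2)<x_j(2)$ whenever $\pi(i)<\pi(j)$.
\end{itemize}
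\end{thm}

\begin{proof}
(i) We may assume $n\ge2$. All agents see each other at all times. Hence $u=x_j-x_i$ satisfies $u(1)=0$ and
\[
nu(k+1)=P_k-S_ku(k),\qquad P_k=\sum_{s<k}w_{k+1-s}u(s),\qquad S_k=\sum_{s<k}w_{k+1-s}\le1-\alpha .
\]
Suppose that $k\ge1$ and $u(s)\ge0$ for $s\le k$. Then $u(k)\le P_{k-1}/2$ and $P_k\ge\frac{2-\alpha}3P_{k-1}$. Therefore
\[
nu(k+1)\ge\Big(\frac{2-\alpha}3-\frac{1-\alpha}2\Big)P_{k-1}\ge0 .
\]

(ii) Work with $\epsilon=1$ and let $N$ be large. Put agent $i\le m$ at
\[
b_i=\frac1N\Big(i+\frac{\pi(i)}{2m}\Big).
\]
Add $N$ agents at $0$ and one agent at each point $1+b_i$, so that $n=N+2m$. The $b_i$ increase, and agent $i$ sees exactly $i$ of the agents near $1$. Thus $x_i(1)=i/N+O(N^{-2})$. Each agent near $1$ sees at most $2m$ agents, including agent $m$, and so moves to at most $1-\frac1{2m}+b_m<1$. At time $1$ all agents therefore see each other. If $\bar x$ is their mean, then
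\[
x_i(2)=\bar x+\frac{w_2}n\big(b_i-x_i(1)\big)=\bar x+\frac{w_2}n\Big(\frac{\pi(i)}{2mN}+O(N^{-2})\Big).
\]
For large $N$ these values are ranked by $\pi$. After rescaling, $d(0)=\epsilon(1+b_m)$, which tends to $\epsilon$.
\end{proof}

\begin{rem}
Part (ii) contradicts \cite[Theorem 3.1]{Jiang2025}. The step that fails there is inequality (3.4). If $i$ and $j$ are neighbors, the update of $i$ contains $x_j(k)$ and the update of $j$ contains $x_i(k)$. These terms are in the opposite order, and the memory terms need not compensate for them. We neither use nor contradict the convergence and consensus statements of \cite{Jiang2025}.
\end{rem}

\subsection{Arbitrary Long-Term Rankings}

Our main result shows that rearrangements can be permanent and can be large compared with $\epsilon$.

\begin{thm}[Arbitrary Rankings]\label{thm:ranking}
For every $\alpha\in(0,1)$ and $m\ge2$ there are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, let $b_1,\dots,b_m\in[0,c]$ satisfy $b_{i+1}-b_i\ge2\epsilon$, and let $\pi$ be a permutation of $\{1,\dots,m\}$. Then there are $n$ and $x(0)\in[0,1]^n$, with $x_i(0)=b_i$ for $i\le m$, such that the system \eqref{model} satisfies
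\begin{equation}\label{eq:ranking}
x_j(k)-x_i(k)\ge c\qquad\text{whenever }\pi(i)<\pi(j)\text{ and }k\ge1/\epsilon .
\end{equation}
The inequalities \eqref{eq:ranking} also hold for every initial configuration sufficiently close to $x(0)$.
\end{thm}

We work with $\epsilon=1$ until the end of the proof. The $m$ agents will closely follow paths of the following kind.

\begin{defn}
For $a\in\mathbb R\setminus\mathbb Z$ and integers $K,\nu\ge2$, the \emph{recoil path} $Y=Y[a,K,\nu]$ is given by $Y(0)=a$ and
\begin{equation}\label{eq:recoil}
Y(k)=\lfloor a\rfloor+k\quad(1\le k\le K),\qquad Y(k+1)=Y(k)-\frac{DY(k)}\nu\quad(k\ge K).
\end{equation}
\end{defn}

This is the path of a group of mass $\nu$ that is carried to the right until the \emph{release time} $K$ and is isolated from then on. By \eqref{eq:avg}, it stays in $[a,\lfloor a\rfloor+K]$.

Three lemmas are needed. The first shows that a recoil never changes direction.

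\begin{lem}\label{lem:monotone}
Every recoil path satisfies $DY(k)\ge0$ for all $k$. In particular, it is nonincreasing from its release time on.
\end{lem}

\begin{proof}
The claim is clear for $k\le K$. Suppose that it holds up to some $k\ge K$. Then the increments satisfy $v(t)>0$ for $t<K$ and $v(t)\le0$ for $K\le t\le k$.

For $t<k$, the quotient $r_t=H(k+1,t)/H(k,t)$ is a weighted mean of the ratios $w_{k+2-s}/w_{k+1-s}$ with $s\le t$. These ratios decrease in $s$, so $r_t$ is nonincreasing in $t$, and $r_t\ge\frac{2-\alpha}3$. It follows that $(r_t-r_{K-1})v(t)\ge0$ for every $t<k$. By \eqref{eq:H},
\[
DY(k+1)\ge r_{K-1}DY(k)+H(k+1,k)v(k)\ge\Big(\frac{2-\alpha}3-\frac{1-\alpha}\nu\Big)DY(k)\ge0 .\qedhere
\]
\end{proof}

The second lemma builds a population that carries several groups and releases them at prescribed times. The agents that carry the $i$th group come to rest near a point $e_i$. The main requirement is that released groups avoid these points and each other.

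\begin{lem}\label{lem:realize}
Let $m\ge2$. For $1\le i\le m$ let $Y_i=Y[a_i,K_i,\nu_i]$, $p_i=\lfloor a_i\rfloor$ and $e_i=p_i+K_i+2$. Assume that
\begin{gather}
p_{i+1}\ge p_i+2,\quad K_{i+1}\ge K_i+2\quad(i<m),\qquad K_1\ge p_m-p_1,\label{eq:A}\\
|Y_i(k)-Y_j(k)|\ge2,\quad|Y_i(k)-e_j|\ge2\qquad(j<i,\ k>K_i).\label{eq:B}
\end{gather}
Then there is a finite initial configuration in $[a_1,e_m+1]$, with $x_i(0)=a_i$ for $i\le m$, for which \eqref{model} with $\epsilon=1$ gives
\[
|x_i(k)-Y_i(k)|<1/8\qquad(i\le m,\ k\ge0).
\]
These inequalities also hold for all sufficiently close initial configurations.
\end{lem}

\begin{proof}
Put $\delta=\frac14\min_i\operatorname{dist}(a_i,\mathbb Z)\le\frac18$, $K^*=K_m+1$ and $R=e_m+2-a_1$.

\medskip\noindent\emph{Step 1: planned paths.}
Agent $i$ belongs to a \emph{marked group} $B_i$ of mass $\nu_i$, which starts at $a_i$ and has planned path $Y_i$. Set $p_{m+1}=e_m$. For each integer $q$ with $p_i<q\le p_{i+1}$ there is a further group, called a \emph{carrier}, with planned path $\min\{q+k,e_i\}$. These carriers form \emph{train $i$}. Its rear carrier, with $q=p_i+1$, is denoted by $C_i$. Let $\mathcal F_i$ consist of $B_1,\dots,B_i$ and the trains $1,\dots,i-1$. The planned paths have two separation properties.
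\begin{itemize}
\item[(a)] For $k>K_i$, the group $B_i$ is at distance at least $2$ from every other group.
\item[(b)] The distance from $\mathcal F_i$ to any group outside $\mathcal F_i\cup\{C_i\}$ exceeds $1$ at time $0$ and is at least $2$ afterwards.
\end{itemize}
For (a), the trains $j\le i$ have reached $e_j$. The later trains and the unreleased marked groups are at or beyond $e_i$, while $Y_i\le e_i-2$. The remaining cases are \eqref{eq:B}. For (b), the case $k=0$ is immediate. For $k\ge1$, leave aside the groups covered by (a). The others in $\mathcal F_i$ are at most $\min\{p_i+k,e_i-2\}$, and those outside $\mathcal F_i\cup\{C_i\}$ are at least $\min\{p_i+k+2,e_i\}$.

While all groups are within $\delta$ of their planned positions, those positions determine who sees whom, except for pairs whose planned distance is exactly $1$.

\medskip\noindent\emph{Step 2: one forced group.}
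We prove the following statement by induction on $i$.

\begin{quote}
$(S_i)$ One can choose masses and initial opinions for the carriers in $\mathcal F_i$, a mass $M$ for $C_i$, and a sequence $y$ with the following properties. All carrier masses are at least $RK^*/\delta$. The increments of $y$ are less than $1$, and $y$ is constant from time $K_i+1$ on. If $C_i$ is forced to follow $y$ and $\mathcal F_i$ obeys \eqref{model}, then at all times $k\le K^*$ every group is at distance less than $\delta$ from its planned position, and no two groups are at distance exactly $1$.
\end{quote}

We always end $y$ by the same \emph{release rule}. At time $K_i-1$ the group $B_i$ has nonnegative drag, and $C_i$ is its rightmost neighbor. Hence $x_{B_i}(K_i)<y(K_i-1)$, and we can choose
\begin{equation}\label{eq:release}
x_{B_i}(K_i)+1<y(K_i)<y(K_i-1)+1,\qquad y(k)=y(K_i)+1-\theta\quad(k>K_i),
\end{equation}
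where $\theta>0$ is small. The choice is not circular, since the unforced opinions at time $k$ depend only on $y(0),\dots,y(k-1)$. Now $B_i$ is isolated at time $K_i$. While isolated it obeys the recursion in \eqref{eq:recoil}, so by \eqref{eq:avg} its distance from $Y_i$ does not exceed its largest earlier value. By (a), it remains isolated.

For $(S_1)$, take $y(k)=p_1+1+k(1-\theta)$ for $k<K_1$ and apply the release rule. As $M\to\infty$, we have $x_{B_1}(k+1)\to y(k)$ for $k<K_1$. Thus $(S_1)$ holds when $K^*\theta<\delta$ and $M$ is large.

\medskip\noindent\emph{Step 3: replacing the forced group by a train.}
Fix the data of $(S_i)$, where $i<m$, and put
\[
\ell=p_{i+1}-p_i-1\ge1,\qquad\tau=K_i+1-\ell,\qquad z=y(K_i+1).
\]
By \eqref{eq:A}, $2\le\tau\le K_{i+1}-2$. Choose $\theta>0$ with $|z-e_i|+K^*\theta<\delta$.

Denote the carriers of train $i$ by $G_0=C_i,G_1,\dots,G_\ell$. For a large integer $\Lambda$, give $G_j$ mass $M\Lambda^j$ and initial opinion $y(j)$. All of them now obey \eqref{model}. Add $B=B_{i+1}$, and add $C=C_{i+1}$ with mass $M\Lambda^{\ell+2}$. We force $C$ along the path
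\[
y'(k)=\begin{cases}
y(k+\ell+1),&k<\tau,\\[1mm]
1+\frac12\big(x_{G_\ell}(\tau)+x_B(\tau)\big)+(k-\tau)(1-\theta),&\tau\le k<K_{i+1},
\end{cases}
\]
completed by the release rule. The value at time $\tau$ is designed to leave the train behind while keeping $B$.

We claim that, as $\Lambda\to\infty$, the opinions in $\mathcal F_i$ tend to their values in $(S_i)$ for $k\le K^*$, and that
\begin{equation}\label{eq:limits}
\begin{aligned}
x_{G_j}(k)&\to y(k+j)&&(k\le K^*),\\
x_B(k)&=y'(k-1)+O(\Lambda^{-2})&&(1\le k\le K_{i+1}).
\end{aligned}
\end{equation}
We argue by induction on $k$. The claims up to time $k$ place all groups within $\delta$ of their planned positions for large $\Lambda$. In particular, the drags are bounded.

By (b), the groups of $\mathcal F_i$ see only groups in $\mathcal F_i\cup\{G_0\}$. No distance in $(S_i)$ equals $1$, so their neighbor sets are unchanged for large $\Lambda$, and their next opinions converge as claimed. For $j<\ell$, the group $G_j$ sees $G_{j+1}$, because the increments of $y$ are less than $1$. It does not see $C$. It sees a group heavier than $G_{j+1}$ only when that group and $G_{j+1}$ both have limit position $z$. Hence $x_{G_j}(k+1)\to y(k+j+1)$. For $k<\tau$, both $G_\ell$ and $B$ see $C$ and move to $y'(k)+O(\Lambda^{-2})$.

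At time $\tau$ we need the order of $G_\ell$ and $B$, which is decided by memory. Let $u=x_B-x_{G_\ell}$. Then $u(0)=a_{i+1}-y(\ell)>0$, and $u(s)\to0$ for $1\le s<\tau$. At time $\tau-1$ the two groups have the same neighbor set $I$, made up of $G_{\ell-1},G_\ell,B$ and $C$. Therefore
\[
|I|\,u(\tau)=-Du(\tau-1)\longrightarrow w_\tau u(0)>0 .
\]
As in the release rule, $x_B(\tau)<y'(\tau-1)=z$. So for large $\Lambda$,
\begin{equation}\label{eq:cut}
x_{G_\ell}(\tau)<y'(\tau)-1<x_B(\tau)<z .
\end{equation}
Thus $B$ sees $C$ at time $\tau$, while $G_\ell$ does not, and $y'(\tau)-y'(\tau-1)<1$. From then on $G_\ell$ is its own heaviest neighbor, so its opinion tends to $z=y(k+\ell)$. The group $B$ follows $C$ at limit distance $1-\theta$ until it is released. This proves the claims.

It remains to exclude distances equal to $1$. The limit distance is $1$ only for the pairs separated strictly in \eqref{eq:release} and \eqref{eq:cut}, and for the pairs $(B,G_\ell)$ and $(B,G_{\ell-1})$ at time $\tau+1$. At time $\tau$, the groups $G_\ell$ and $G_{\ell-1}$ have nonnegative drag and see only opinions below $z$. In both neighbor sets $G_{\ell-1}$ holds a share of at least $1/(2\Lambda)$, and it lies below $z-\frac12$. Both groups therefore move to at most $z-1/(4\Lambda)$. Since $x_B(\tau+1)=z+1+O(\Lambda^{-2})$, the two distances exceed $1$. Fixing a large $\Lambda$ gives $(S_{i+1})$.

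Finally, starting from $(S_m)$, add train $m$ in the same way, with $\ell=K_m+1$ and without $B$ and $C$. Its front carrier $G_\ell$ starts at $z$ and is always its own heaviest neighbor. The same limits hold for $\mathcal F_m$ and the $G_j$. For large $\Lambda$ we obtain a system with no forced group, in which all errors are less than $\delta$ and no distance equals $1$ up to time $K^*$. These are finitely many strict inequalities, so they persist when the initial opinions of individual agents are slightly perturbed.

\medskip\noindent\emph{Step 4: all later times.}
Consider the system just built, or such a perturbation of it, at times $k\ge K^*$. As long as all errors are at most $2\delta$, the members of each train and of each marked group see exactly one another. For a marked group, $Y_i$ is an exact solution of the resulting averaging recursion, so its errors stay below $\delta$.

For train $i$, let $E(k)$ be the largest distance from $e_i$ of a member's opinion during the times $K^*,\dots,k$. A member gives weight at most $\delta w_{k+1-s}/(RK^*)$ to its own opinion at a time $s<K^*$, and that opinion is within $R$ of $e_i$. Hence
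\[
E(k+1)\le E(k)+\frac\delta{K^*}\sum_{s<K^*}w_{k+1-s}.
\]
These increases sum to at most $\delta$, so $E(k)<2\delta$. By induction the bounds hold forever.
\end{proof}

The third lemma shows that a group with mass of order $K^{1-\alpha}$ recoils at nearly constant speed for a time of order $K$. It also describes the effect of delaying the release.

\begin{lem}\label{lem:uniform}
Given $\bar V\ge1$ and $\eta>0$, there is $\sigma\in(0,\frac12)$ such that the following holds for all large $K$, uniformly in $a$. Let $1\le V\le\bar V$ and $\nu=\lceil F(K)/V\rceil$. Let $\kappa,h$ be integers with $K\le\kappa\le\kappa+h\le K+\bar V$, and put $Y=Y[a,\kappa,\nu]$ and $Y'=Y[a,\kappa+h,\nu]$. Then, for $\kappa\le k\le(1+\sigma)K$,
\[
|Y(k+1)-Y(k)+V|\le\eta,\qquad|Y'(k+h)-h-Y(k)|\le2 .
\]
\end{lem}

\begin{proof}
Implied constants depend only on $\alpha$ and $\bar V$. By Lemma \ref{lem:monotone}, all increments of $Y$ are at most $1$ and $0\le DY(k)\le F(k)$. By \eqref{eq:F}, the recoil speed in the stated range is therefore at most $2V$ for large $K$. Now \eqref{eq:H} gives
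\[
0\le F(k)-DY(k)\le w_{k+1}+(1+2V)\sum_{t=\kappa}^{k-1}T_{k-t}\le1+\frac{3V(\sigma K)^{1-\alpha}}{1-\alpha}.
\]
Dividing by $\nu$, we get $DY(k)/\nu=V+O(\sigma^{1-\alpha})+o(1)$. This proves the first estimate for small $\sigma$.

Let $Z(k)=Y'(k+h)-h$. Then $|Z(0)-Y(0)|<1$, and $Z(k)=Y(k)$ for $1\le k\le\kappa$. For $k\ge\kappa$,
\[
|DY'(k+h)-DZ(k)|\le\sum_{s<h}w_{k+h+1-s}|Y'(k+h)-Y'(s)|\le2\bar VKw_K=O(\nu/K).
\]
Thus $Z$ satisfies the same recursion as $Y$, up to an error $O(1/K)$ per step. By \eqref{eq:avg}, $|Z(k)-Y(k)|\le1+O(\sigma)$ in the stated range.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:ranking}:}
Put
\[
W=20m,\qquad\bar V=mW,\qquad V_i=(m+1-\pi(i))W,\qquad\eta=\frac1{4\bar V+12+W}.
\]
Agents of higher rank thus receive lower recoil speeds $V_i$. Take $\sigma$ from Lemma \ref{lem:uniform} and let $\beta=\sigma^2/12$. For $K$ large in terms of $\alpha$ and $m$, set
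\[
\nu_i=\lceil F(K)/V_i\rceil,\qquad K'=K+\bar V,\qquad L=K+\lfloor\sigma K\rfloor .
\]
Let $a_1,\dots,a_m$ be non-integers with $a_{i+1}-a_i\ge2$ and $a_m-a_1\le\beta K$. We choose each release time $K_i$ from the $2m$ candidates
\[
K+(i-1)W+10r,\qquad r=0,\dots,2m-1 .
\]
Every such choice satisfies \eqref{eq:A} and $K_i<K'$.

\medskip\noindent\emph{Avoiding contact up to time $L$.}
Suppose that $K_1,\dots,K_{i-1}$ have been chosen. Call the paths $Y_j$ and the constant paths $e_j$, for $j<i$, \emph{obstacles}. An obstacle $X$ \emph{blocks} a candidate $\kappa$ if $|Y[a_i,\kappa,\nu_i](k)-X(k)|<2$ for some $k\in(\kappa,L]$. We show that $X$ blocks at most one candidate.

From the first candidate time until $L$, the increments of $X$ are within $\eta$ of $-V'$, where $V'\in\{0,V_j\}$ is a multiple of $W$ different from $V_i$. Suppose that $X$ blocks $\kappa$ at time $k$ and $\kappa+h$ at time $k'+h$, where $10\le h\le W-10$. With $Y=Y[a_i,\kappa,\nu_i]$, Lemma \ref{lem:uniform} gives
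\[
|Y(k)-X(k)|<2,\qquad|Y(k')+h-X(k'+h)|<4 .
\]
Subtracting, and writing $u=k'-k$, we obtain
\begin{equation}\label{eq:phase}
|(V'-V_i)u+V'h+h|<6+\eta(2|u|+W).
\end{equation}
Since $|V'-V_i|\ge W$, this implies $(W-2)|u|\le(\bar V+3)W$, and so $|u|\le2\bar V+6$. The right side of \eqref{eq:phase} is then at most $7$. Hence $h$ is within $7$ of a multiple of $W$, a contradiction.

There are fewer than $2m$ obstacles, so some candidate is unblocked, and we take it as $K_i$. This gives \eqref{eq:B} for $k\le L$.

\medskip\noindent\emph{Separation after time $L$.}
Let $\pi(i)<\pi(j)$ and $\Delta=Y_j-Y_i$. For $k\le K'$ we have $|\Delta(k)|\le\beta K+O(1)\le2\beta K$. Between $K'$ and $L$, the increments of $\Delta$ are at least $W-2\eta\ge1$. Therefore
\[
\Delta(k)\ge g(k):=-2\beta K+\max\{k-K',0\},\qquad0\le k\le L .
\]
The function $g$ is nondecreasing, and for large $K$ its mean over $\{0,\dots,L\}$ satisfies
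\[
\bar g\ge-2\beta K+\frac{(L-K')^2}{2(L+1)}\ge-2\beta K+\frac{\sigma^2K}4=\beta K .
\]
Since $\nu_i\le\nu_j$ and $DY_j\ge0$, we have $\Delta(k+1)\ge\Delta(k)-D\Delta(k)/\nu_i$ for $k\ge L$. With the weights of \eqref{eq:avg}, this gives
\[
\Delta(k+1)-\bar g\ge\sum_{s\le L}\gamma_s\big(g(s)-\bar g\big)+\sum_{L<s\le k}\gamma_s\big(\Delta(s)-\bar g\big).
\]
The first sum is nonnegative by Chebyshev's sum inequality, because $\gamma_s$ and $g(s)$ are both nondecreasing. Also $\Delta(L)\ge g(L)\ge\bar g$. By induction,
\begin{equation}\label{eq:gap}
Y_j(k)-Y_i(k)\ge\beta K\qquad(k\ge L).
\end{equation}
Moreover, by Lemma \ref{lem:monotone} and $\beta<\sigma$, every $i$ and $k\ge L$ satisfy
\[
Y_i(k)\le Y_i(L)\le p_i+K'-(L-K')\le p_1+K\le e_1-2 .
\]
Thus \eqref{eq:B} holds at all required times, and Lemma \ref{lem:realize} applies.

\medskip\noindent\emph{Rescaling.}
Take $c=\beta/4$ and $K=\lfloor1/(2\epsilon)\rfloor$. Put $a_i=b_i/\epsilon+\xi$, with $\xi$ chosen so that no $a_i$ is an integer. For small $\epsilon$ the assumptions on the $a_i$ hold. In the original units, the configuration of Lemma \ref{lem:realize} lies in $[b_1,b_m+\epsilon(K'+3)]\subset[0,1]$. Finally, $L\le1/\epsilon$, and by \eqref{eq:gap} the gaps in \eqref{eq:ranking} are at least $\epsilon(\beta K-\frac14)\ge c$. The same bounds hold for nearby initial configurations.\hfill$\Box$

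\begin{rem}
The proof of Lemma \ref{lem:monotone} uses only that the path increases until its release. In the unperturbed configuration the $m$ marked opinions are therefore eventually monotone. They converge, and their limits are ranked by $\pi$. For $m=2$, two agents that start at $0$ and $c$ can end in the opposite order at distance at least $c$, for every small $\epsilon$.
\end{rem}

\subsection{Sharp Size of Inversions}

What remains of order preservation for general initial opinions is a bound on how fast an inversion can grow.

\begin{thm}[Size of Inversions]\label{thm:size}
For every $\alpha\in(0,1)$ there are $c_1,c_2,\epsilon_1>0$ such that the following hold for the system \eqref{model}.
\begin{itemize}
\item[(i)] For all $\epsilon\in(0,1]$, all $n$, all $x(0)\in[0,1]^n$ and all $k,t\ge0$,
\[
|x_i(k+t)-x_i(k)|\le c_2(\epsilon t)^\alpha .
\]
In particular, $x_i(k)\le x_j(k)$ implies $x_i(k+t)-x_j(k+t)\le2c_2(\epsilon t)^\alpha$.
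\item[(ii)] For every $\epsilon\le\epsilon_1$ there are $n$, $x(0)\in[0,1]^n$ and a time $K$ such that $x_1(k)<x_2(k)$ for all $k\le K$, while
\[
x_1(K+t)-x_2(K+t)\ge c_1\min\{1,(\epsilon t)^\alpha\}\qquad\text{for all }t\ge1 .
\]
\end{itemize}
\end{thm}

\begin{proof}
Implied constants depend only on $\alpha$.

(i) Let $y(k)=x_i(k)-x_i(0)$, extended by zero to negative times, and let $v(k)=y(k+1)-y(k)$. By \eqref{model},
\begin{equation}\label{eq:v}
v(k)=f(k)-\lambda_kDy(k),\qquad|f(k)|\le\epsilon,\quad0<\lambda_k\le1 .
\end{equation}
By \eqref{eq:avg}, $|y(k)|\le\min\{1,\epsilon k\}\le(\epsilon k)^\alpha$. We shall bound the fractional difference
\[
\Phi(k)=\sum_{r\ge0}T_rv(k-r),
\]
which vanishes for $k<0$. By \eqref{eq:H} and \eqref{eq:v},
\[
\Phi(k)=f(k)+(1-\lambda_k)Dy(k)+T_{k+1}y(k).
\]
The first and last terms are each at most $\epsilon^\alpha$ in absolute value. Consequently, $\Phi(k)>2\epsilon^\alpha$ implies $Dy(k)>0$, and hence $v(k)\le\epsilon$.

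Let $w'_j$ be the weights of order $1-\alpha$, which are comparable to $j^{\alpha-2}$. The generating functions in Proposition \ref{prop:weights} give the inversion formula
\begin{equation}\label{eq:inverse}
v(k)=\sum_{j\ge1}w'_j\big(\Phi(k)-\Phi(k-j)\big).
\end{equation}
Put $J=\lceil1/\epsilon\rceil$. Since $|y|\le1$,
\[
\sum_{j=1}^J\Phi(k-j)=\sum_{r<J}T_ry(k-r)+\sum_{r\ge J}(T_r-T_{r-J})y(k-r)\le2U_J .
\]
Suppose that $\Phi(k)=\max_{s\le k}\Phi(s)>2\epsilon^\alpha$. Then every term in \eqref{eq:inverse} is nonnegative, so
\[
\epsilon\ge v(k)\ge w'_J\big(J\Phi(k)-2U_J\big).
\]
Thus $\Phi(k)=O(\epsilon J^{1-\alpha}+J^{-\alpha})=O(\epsilon^\alpha)$. The same argument applies to $-y$, and so $\sup|\Phi|=O(\epsilon^\alpha)$. Summing \eqref{eq:inverse} over $t$ consecutive times yields
\[
|y(k+t)-y(k)|\le2\sup|\Phi|\sum_{j\ge1}w'_j\min\{j,t\}=O(\epsilon^\alpha t^\alpha).
\]

(ii) Let $K=\lfloor1/(2\epsilon)\rfloor$, and pass to units in which the confidence bound is $1$. Take
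\[
Y_1=Y[\tfrac12,K-2,K^2],\qquad Y_2=Y[\tfrac52,K,2].
\]
Then \eqref{eq:A} holds, $e_1=K$, and $Y_2(k)-Y_1(k)\ge2$ for $k\le K$.

The first path hardly moves after its release. Indeed, for $k\ge K-2$, Lemma \ref{lem:monotone} gives $0\le DY_1(k)\le K\sum_{s<K-2}w_{k+1-s}$. These bounds sum to at most $K^2$, so $K-3\le Y_1(k)\le K-2$.

For the second path, put $z(s)=Y_2(s)-Y_2(s+1)\ge0$ for $s\ge K$. Let $K\le k<2K$. From $2z(k)=DY_2(k)$ and \eqref{eq:H} we get
\[
2\sum_{s=K}^kT_{k-s}z(s)\ge\sum_{s=1}^{K-1}H(k,s)\ge w_{2K}\sum_{s=1}^{K-1}(s+1)\ge\frac{K^2w_{2K}}2 .
\]
Summing over $K\le k<K+t$, where $t\le K$, gives $Y_2(K)-Y_2(K+t)\ge tK^2w_{2K}/(4U_t)$. By Proposition \ref{prop:weights} and Lemma \ref{lem:monotone}, there is $c_0=c_0(\alpha)>0$ such that
\[
Y_2(K+t)\le K+2-c_0K^{1-\alpha}\min\{t,K\}^\alpha\qquad(t\ge1).
\]
For large $K$ this verifies \eqref{eq:B}. Lemma \ref{lem:realize} gives a configuration in $[\frac12,K+5]$ with $x_1(k)<x_2(k)$ for $k\le K$ and
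\[
x_1(K+t)-x_2(K+t)\ge\tfrac12c_0K^{1-\alpha}\min\{t,K\}^\alpha\qquad(t\ge1).
\]
Multiplying all opinions by $\epsilon$ completes the proof.
\end{proof}

\section{Numerical examples}

The following examples can be checked by hand. The first is an inversion among three agents.

\begin{example}\label{ex:three}
Let $\epsilon=\frac12$ and $x(0)=(0,\frac1{10},\frac{11}{20})$. Then $x(1)=(\frac1{20},\frac{13}{60},\frac{13}{40})$, and all three agents see each other at time $1$. For every $\alpha\in(0,1)$,
\[
x_2(2)-x_1(2)=\frac{w_2}3\Big(\frac1{10}-\frac16\Big)=-\frac{\alpha(1-\alpha)}{90}<0 .
\]
Agent $2$ moved farther in the first step, so its memory pulls it back past agent $1$.
\end{example}

The second shows the size of the same effect after a long journey.

\begin{example}
For $\alpha=\frac12$ we have $F(K)=(K+2)T_{K+1}-1$. With $\epsilon=10^{-4}$ and $K=5000$, this gives $F(K)\approx38.9$. In the construction of Theorem \ref{thm:size}(ii), the group of mass $2$ then moves back by about $19\epsilon$ in its first step after release. It passes over the first train and the first marked group without seeing either. In the classical model no agent moves more than $\epsilon$ in a step.
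\end{example}

\section{Conclusion}

This paper has determined how far order preservation extends to the fractional-order HK model. It is guaranteed up to initial spread $\epsilon$ and not beyond. For small $\epsilon$, a suitable population can impose any permanent ranking on finitely many agents whose opinions start in a short interval and at least $2\epsilon$ apart. What survives in general is the bound $O((\epsilon t)^\alpha)$ on inversions created in $t$ steps, and its order is optimal for small $\epsilon$ and $t\le1/\epsilon$.

These are worst-case results. The populations in Theorems \ref{thm:ranking} and \ref{thm:size}(ii) are at least exponentially large in $1/\epsilon$, and we have not tried to minimize them. It remains open how few agents suffice for a permanent reversal, how likely such a reversal is for random initial opinions, and whether the interval $[0,c]$ in Theorem \ref{thm:ranking} can be replaced by $[0,1]$.

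\end{document}
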